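# The Price of Topological Elimination in Learning Bounded Treewidth Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much score is lost by the search space of k-G, k-A\* and k-MAX, three algorithms for learning Bayesian networks of bounded treewidth. The space consists of the DAGs that can be eliminated with width $k$ in a reverse topological order. We compare its best DAG with the best DAG of treewidth $w\le k$, measuring the BIC gain over the empty graph in the worst case over data sets. As $w$ grows, the choice $k=w$ retains only a fraction $(1+o(1))/w$ of the gain. For fixed $\varepsilon\in(0,1)$, retaining a fraction $1-\varepsilon$ requires $k=w^{1+1/\varepsilon+o(1)}$, and this is also enough. The negative results use large binary data sets with weak dependencies, and they hold even if all variable orders are tried. The positive results show that a good order exists, for any decomposable score.

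## 1 Introduction

Our subject is the score-based learning of Bayesian networks whose treewidth is bounded. The problem is NP-hard (Korhonen and Parviainen, 2013), so large domains are handled by heuristics.

Scanagatta et al. (2016) reached thousands of variables with the algorithms k-G and k-A\*. Both grow a $k$-tree and a DAG together along a sampled order of the variables. The same order thus has to certify both acyclicity and small treewidth. The authors observe that this excludes some DAGs of treewidth $k$, such as their *inverted trees*. From experiments on such trees they conclude that the restriction costs little.

Scanagatta et al. (2018) introduced k-MAX, which chooses the order adaptively. It has the same restriction, which is set aside on the basis of the earlier experiments. Peruvemba Ramaswamy and Szeider (2021) improve the output of such heuristics by exact local optimization. To our knowledge, the worst-case fraction of the score lost through the restriction has not been bounded in either direction.

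The least $k$ for which a DAG lies in this search space is known in phylogenetics as its *node scanwidth*, a variant of the scanwidth of Berry et al. (2020). Schestag and Zeh (2026) show that it differs from treewidth in algorithmic power. Their work concerns a fixed DAG, whereas a learner may give up some parent sets.

Two earlier works are closer to our question. Karger and Srebro (2001) bound the weight lost by restricting Markov networks of bounded treewidth to a different subclass, the windmill farms. Dvořák and Sereni (2020) study how far a graph can be simplified by deleting a small fraction of its vertex weight. For bounded treewidth and bounded degree, they nearly determine the size of the remaining components. In our setting degrees are unbounded, and a node that loses its parents stays in the graph as a parent of others.

We ask how far these algorithms could be improved by choosing the order and the cliques perfectly. We also allow them a treewidth *budget* $k$ larger than the treewidth $w$ of the competing network. Let $\rho(w,k)$ be the worst-case fraction of the optimal treewidth-$w$ BIC gain that is available in their search space. We prove the following.

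| Range | Result | Theorem |
|---|---|---|
| $k=w\ge2$ | $\frac1{w+1}\le\rho\le\frac1{w+1-\lceil\log_2w\rceil}$ | 1 |
| $k\ge w\ge3$ | $\rho\le 8\sqrt k/w$ | 2 |
| $k\ge w\ge3$ | $1-\rho=\Theta(\log w/\log k)$ | 3 |
| $k\ge w^2$, $w\to\infty$ | $1-\rho=(1+o(1))\log w/\log(k/w)$ | 4 |

The first two results concern small budgets. When used as designed, the algorithms can lose a factor of about $w$ before any search takes place. No budget $k=o(w^2)$ guarantees a constant fraction of the gain.

The last two results concern large budgets. The loss tends to zero as $k$ grows, independently of the number of variables, but it does so slowly. Our main result, Theorem 4, gives the rate with its leading constant. For instance, guaranteeing half of the gain takes $k=w^{3+o(1)}$, and guaranteeing 90% takes $k=w^{11+o(1)}$.

All these are worst-case statements about the search space. We discuss their scope in Section 4.4.

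## 2 Structural learning

Let $V$ be a set of $n$ categorical variables, observed in a complete data set of $N$ instances. A DAG $G$ on $V$ is given by its parent sets $\Pi_v$. The *family* of $v$ is $\{v\}\cup\Pi_v$, and a *source* is a node without parents. Logarithms are natural unless a base is shown.

The BIC score of $G$ is the sum over $v$ of

$$\mathrm{BIC}(v,\Pi_v)=-N\,\hat H(v\mid\Pi_v)-\frac{\log N}{2}\,(s_v-1)\prod_{u\in\Pi_v}s_u ,$$

where $\hat H$ is the empirical entropy and $s_u$ is the number of states of $u$. The *gain* $\Delta(G)$ is the score of $G$ minus the score of the empty graph. It is the sum of the *local gains* $\mathrm{BIC}(v,\Pi_v)-\mathrm{BIC}(v,\emptyset)$. Gains are defined in the same way for any decomposable score.

### 2.1 Treewidth and $k$-trees

**Treewidth.** The treewidth of a DAG is that of its moral graph, in which every family is made a clique. Thus $G$ has treewidth at most $w$ exactly when it has a *tree decomposition* of the following kind. It is a tree whose vertices carry *bags* of at most $w+1$ variables. Each family lies in some bag, and the bags containing any given variable form a subtree.

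**$k$-trees.** A $k$-tree is grown from a clique on $k+1$ nodes by repeatedly joining a new node to an existing $k$-clique. Every clique of a $k$-tree lies in a $(k+1)$-clique.

### 2.2 Space of learnable DAGs

The *incremental construction* of Scanagatta et al. (2016) starts from an arbitrary DAG on $k+1$ variables, which form the initial clique. Each further variable is joined to a $k$-clique of the current $k$-tree and takes its parents from that clique. Given the order, k-G makes these choices greedily and k-A\* makes them optimally.

Let $\prec$ be a topological order of $G$, with parents first. Let $C(v)$ be the connected component of $v$ in the subgraph induced by $\{x:x\succeq v\}$, ignoring directions. The *frontier* of $v$ is

$$R(v)=\{u\prec v:\ u\text{ has a child in }C(v)\}.$$

We call $G$ *$k$-learnable* if it has a topological order in which every frontier has at most $k$ nodes. This property is preserved when arcs are deleted. All our examples rely on one consequence of the definition:

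$$\text{if } u\prec v \text{ and } u \text{ is a parent of } v \text{ or of a child of } v,\ \text{ then } u\in R(v).\tag{1}$$

Frontiers also describe variable elimination. When a node $v$ is eliminated from a graph, its neighbors are the remaining nodes joined to $v$ by an edge or by a path through eliminated nodes (Rose et al., 1976). A moral edge between two parents can be routed through their child. Hence $R(v)$ is the set of neighbors of $v$ when the moral graph is eliminated in the reverse of $\prec$.

**Lemma 1.** *Let $n\ge k+1$. A DAG can be produced by the incremental construction, for some order and some choice of cliques, if and only if it is $k$-learnable.*

*Proof.* Necessity is due to Scanagatta et al. (2016). Sort the first $k+1$ variables topologically. The reverse order then eliminates the $k$-tree without fill-in, and the $k$-tree contains the moral graph.

For sufficiency, take a topological order with frontiers of size at most $k$. We grow a $k$-tree along it, keeping $\{u\}\cup R(u)$ a clique for every inserted node $u$. This holds for the first $k+1$ nodes.

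Let $v$ be the next node. If $R(v)$ is nonempty, let $p$ be its last element. Then $C(v)\subseteq C(p)$, so $R(v)\subseteq\{p\}\cup R(p)$. Thus $R(v)$ is a clique of size at most $k$, possibly empty, and we join $v$ to a $k$-clique containing it. This clique contains $\Pi_v$ by (1). ∎

Let $\mathrm{OPT}_w$ be the largest gain of a DAG of treewidth at most $w$, and let $\mathrm{LRN}_k$ be the largest gain of a $k$-learnable DAG. By Lemma 1, k-A\* attains $\mathrm{LRN}_k$ if it is given all parent sets and all $n!$ orders. No algorithm based on the incremental construction can exceed it. For $k\ge w$ we define

$$\rho(w,k)=\inf\ \mathrm{LRN}_k/\mathrm{OPT}_w ,$$

where the infimum is over all data sets with $\mathrm{OPT}_w>0$. It is nonnegative and nondecreasing in $k$.

### 2.3 From parent sets to data sets

For $S\subseteq V$, let $G_S$ be the DAG in which the nodes of $S$ keep their parents and all other nodes become sources. We call $S$ *$k$-feasible* if $G_S$ is $k$-learnable. Two lemmas reduce our problem to the study of feasible sets.

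**Lemma 2.** *Suppose that every DAG of treewidth at most $w$ has a random $k$-feasible set containing each node with probability at least $p$. Then $\mathrm{LRN}_k\ge p\cdot\mathrm{OPT}_w$ for every decomposable score.*

*Proof.* Let $G$ attain $\mathrm{OPT}_w$. Its local gains are nonnegative, since emptying a parent set does not increase the treewidth. Hence the expected gain of $G_S$ is at least $p\,\Delta(G)$. ∎

In the other direction we must prevent the learner from recovering a family by reversing arcs. We say that a DAG *covers* a set $F$, with $|F|\ge2$, if some member of $F$ has all the other members among its parents. This member is unique by acyclicity, and we call it the *head* of $F$.

A DAG is *rigid* if its nonempty parent sets are pairwise distinct, have size at least two, and are not covered by it.

**Lemma 3.** *Let $G$ be a rigid DAG of treewidth at most $w$. Let $\mu$ be nonnegative node weights that vanish on the sources, with $\mu(V)>0$. Then*

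$$\rho(w,k)\le\max\{\mu(S)/\mu(V):\ S\text{ is }k\text{-feasible in }G\},$$

*even if only binary data sets are allowed.*

The proof combines two known ideas. Srebro (2001) encodes weights by small parity biases, and Hemmecke et al. (2012) express scores as sums over covered sets.

*Proof.* Scale the weights so that the largest is one, and put $\lambda=\frac12\log N$. For $|F|\ge2$ define

$$c_F=\begin{cases}\mu_v&\text{if $F$ is the family of $v$ in $G$,}\\ 0&\text{if $F$ is any other set covered by $G$,}\\ -1&\text{if $G$ does not cover $F$.}\end{cases}$$

Let $\theta_F=\sqrt{(1+c_F)\log N/N}$, and let $\theta_F=0$ for singletons. We keep $G$ fixed and let $N\to\infty$. For large $N$,

$$P(x)=2^{-n}\Big(1+\sum_{F\neq\emptyset}\theta_F\prod_{u\in F}x_u\Big)$$

is a distribution on $\{-1,1\}^V$. Round the numbers $NP(x)$ up or down to integers with sum $N$, and use them as the counts of a data set. The empirical distribution has the same form as $P$, with coefficients $\theta_F+O(1/N)$.

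Marginalizing to a set $U$ keeps the terms with $F\subseteq U$. The parity functions are orthonormal, and $(1+y)\log(1+y)=y+y^2/2+O(|y|^3)$. Since $N\theta_F^3\to0$, we obtain

$$N\hat H(U)=N|U|\log2-\frac N2\sum_{\emptyset\ne F\subseteq U}\theta_F^2+o(1).$$

Giving $v$ the parent set $\Pi$ adds $2^{|\Pi|}-1$ parameters. This is also the number of sets $F$ with $\{v\}\subsetneq F\subseteq\{v\}\cup\Pi$. Up to $o(1)$, the local gain is therefore the sum of $N\theta_F^2/2-\lambda=\lambda c_F$ over these sets. So each of the finitely many DAGs $G'$ on $V$ satisfies

$$\Delta(G')=\lambda\sum_{F\text{ covered by }G'}c_F+o(1).$$

In particular, $\mathrm{OPT}_w\ge\Delta(G)=\lambda\mu(V)+o(1)$.

Now let $G'$ be $k$-learnable. Let $S$ be the set of nodes $v$ whose parent set in $G'$ contains their parent set $\Pi_v$ in $G$. Then $G_S$ is a subgraph of $G'$, so $S$ is $k$-feasible.

Suppose that $G'$ covers $\{v\}\cup\Pi_v$ for some $v\notin S$. The head then lies in $\Pi_v$, so $G'$ also covers $\Pi_v$. By rigidity this contributes $-1\le-\mu_v$ to the sum, and different nodes $v$ give different sets $\Pi_v$. Hence $\Delta(G')\le\lambda\mu(S)+o(1)$. ∎

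From now on, whenever $S$ is $k$-feasible, $\prec$ and $R$ refer to a topological order of $G_S$ with frontiers of size at most $k$.

## 3 Small treewidth budgets

### 3.1 Equal treewidths

When $k=w$, a node with $w$ parents has no room left in its frontier. We exploit this to make almost $w$ families exclude one another, using only logarithmically many shared parents.

**Theorem 1.** *Let $w\ge2$, and let $r$ be the least integer with $2^r+r\ge w+1$, so that $r\le\lceil\log_2w\rceil$. Then*

$$\frac1{w+1}\le\rho(w,w)\le\frac1{w+1-r}.$$

*Proof.* **Lower bound.** Let $G$ have treewidth at most $w$. Its moral graph has a triangulation $K$ with an order in which the earlier neighbors of each node form a clique of size at most $w$. Color $K$ greedily with $w+1$ colors. Let $S$ be a uniformly random color class, and move $S$ to the end of the order.

All arcs of $G_S$ go from $V\setminus S$ to $S$, so the new order is topological for $G_S$. Eliminate the moral graph of $G_S$ in reverse. The neighbors of a node of $S$ are its parents, so these nodes have at most $w$ neighbors and cause no fill-in. What remains is a subgraph of $K-S$, which is eliminated with at most $w$ neighbors per node. Thus $S$ is $w$-feasible, and Lemma 2 applies.

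**Upper bound.** Put $L=w+1-r\le2^r$. Take a set $A$ of $r$ sources, and distinct subsets $\emptyset=A_1,A_2,\dots,A_L$ of $A$ in order of nondecreasing size. Then $A_i\not\subseteq A_j$ whenever $i>j$.

Add $M$ disjoint *chains* $v_1,\dots,v_L$, all sharing the set $A$. The node $v_j$ has exactly $w$ parents:

- the nodes of $A_j$;
- the nodes $v_1,\dots,v_{j-1}$ of its own chain;
- $w-|A_j|-(j-1)\ge0$ new sources, used by no other node.

Each chain forms a bag of size $w+1$ together with $A$. Attach these bags to a central bag $A$, and attach each family to the bag of its chain. This shows that the treewidth is at most $w$.

The DAG is rigid. Its nonempty parent sets are distinct, and the parents of $v_1$ are sources. For $j\ge2$, the node $v_{j-1}$ has no child in $\Pi_{v_j}$, so it is the only possible head of that set. It is not a head, because $A_j\not\subseteq A_{j-1}$.

Let $S$ be $w$-feasible, and suppose that it contains nodes $v_j$ and $v_i$ of one chain, with $j<i$. Choose $a\in A_i\setminus A_j$. The nodes $a$ and $v_j$ have the common child $v_i$. If $a\prec v_j$, then by (1) the frontier of $v_j$ contains $a$ as well as the $w$ parents of $v_j$, which is impossible. So $v_j\prec a$, and (1) gives $v_j\in R(a)$.

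Thus in each chain, all members of $S$ except one lie in the frontier of a node of $A$. These frontiers hold at most $rw$ nodes in total. So $S$ contains at most $M+rw$ of the $ML$ chain nodes. Apply Lemma 3 with unit weights on the chain nodes, and let $M\to\infty$. ∎

Scanagatta et al. (2016) run their large experiments with treewidths 2, 5 and 8. For these values the upper bound is $1/2$, $1/4$ and $1/6$.

### 3.2 Subquadratic budgets

One might hope that a moderately larger budget removes the problem. The next example shows that it does not.

**Theorem 2.** *For $k\ge w\ge3$ we have $\rho(w,k)\le8\sqrt k/w$.*

*Proof.* Put $s=\lceil w/2\rceil\ge2$ and $g=\lceil\sqrt k\rceil\ge2$. Take $g$ disjoint *groups* $P_0,\dots,P_{g-1}$ of $s$ sources each, and $s$ *hubs* $h_1,\dots,h_s$. The parents of $h_j$ are $h_1,\dots,h_{j-1}$ and the group $P_{j\bmod g}$.

The bags $\{h_1,\dots,h_s\}\cup P_i$ have size $2s\le w+1$, so the treewidth is at most $w$. The parent sets of the hubs are distinct, and the parents of $h_1$ are sources. For $j\ge2$, the only possible head of $\Pi_{h_j}$ is $h_{j-1}$, which uses a different group. Hence the DAG is rigid.

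Let $S$ be a $k$-feasible set of hubs. Call $h_j\in S$ a *repeat* if some hub of $S$ with smaller index uses the same group. At most $g$ members of $S$ are not repeats.

Split the indices into $\lceil s/g\rceil$ rounds of at most $g$ consecutive values. Fix a round that meets $S$, and let $h$ be its member of $S$ with the smallest index. Consider a repeat $h'$ in this round, with group $P$. This group is also used by a hub of $S$ from an earlier round, and that hub is a parent of $h$. So all of $P$ precedes $h$. Since $h'$ is $h$ or a child of $h$, (1) gives $P\subseteq R(h)$.

Hubs of one round use different groups, so each round has at most $k/s$ repeats. Therefore

$$|S|\le g+\Big(\frac sg+1\Big)\frac ks\le2\sqrt k+1+\frac ks .$$

If $s\ge\sqrt k$, this is at most $4\sqrt k$. Otherwise $|S|\le s<\sqrt k$. Lemma 3, with unit weights on the hubs, gives $\rho(w,k)\le4\sqrt k/s\le 8\sqrt k/w$. ∎

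## 4 Large treewidth budgets

We now show that most of the gain can be kept with a budget that depends only on $w$. We then give two examples that match this bound.

### 4.1 Building an order

Fix a DAG $G$ with a tree decomposition $T$ whose bags have size at most $w+1$. By duplicating bags we may assume that $T$ has maximum degree at most three. We speak of *vertices* of $T$ and *nodes* of $G$. For each node $v$, let $T_v$ be the subtree of bags containing $v$. Let $f(v)\in T_v$ be a vertex whose bag contains the family of $v$.

A traversal of $T$ may meet $v$ long before it meets the parents of $v$. We will take $T$ apart in stages, so that $f(v)$ is reached soon after the first bag containing $v$.

A *region* is a subtree $Q$ of $T$ whose set $\partial Q$ of outside neighbors has size at most two. Recursion on such subtrees is a standard way of balancing tree decompositions (see Bodlaender and Hagerup, 1998). We need the following form of it.

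**Lemma 4.** *Let the vertices of a region $Q$ have nonnegative weights with total $\Phi$, and let $q\ge1$ be an integer. There is a nonempty set $Z\subseteq Q$ with $|Z|\le2q$ such that $Q-Z$ has at most $4q+1$ components, each a region of weight at most $\Phi/q$.*

*Proof.* Root $Q$. While the remaining weight exceeds $\Phi/q$, select a deepest vertex whose remaining subtree weighs more than $\Phi/q$, and discard that subtree. Fewer than $q$ vertices are selected. If none is, select an arbitrary one. The selected set $Z_0$ has $1\le|Z_0|\le q$, and each component of $Q-Z_0$ weighs at most $\Phi/q$.

Let $U$ be the smallest subtree of $T$ containing $Z_0\cup\partial Q$. It has at most $q+2$ leaves, and hence at most $q$ vertices of degree three, all in $Q$. Add these to $Z_0$ to obtain $Z$.

Suppose that a component of $Q-Z$ had three outside neighbors. They would lie in $Z\cup\partial Q\subseteq U$. The paths between them would meet in a vertex of the component with degree three in $U$, which is impossible. So the components are regions. Finally, each deleted vertex increases the number of components by at most two. ∎

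Fix an integer $B\ge2$. The whole tree is the only region of depth $0$. From each region $Q$ of depth $d$ we remove the set $Z$ given by Lemma 4 with $q=2B$. The vertices $t\in Z$ receive depth $d(t)=d$, and the components of $Q-Z$ are regions of depth $d+1$. For a node $v$, put $d(v)=\min_{t\in T_v}d(t)$.

It remains to specify the weights. A node $v$ is *pending* in a region $Q$ of depth $d$ if $f(v)\in Q$ and $d(v)<d$. Such a node adds the weight $B^{\,d-d(v)-1}$ to the vertex $f(v)$. These weights depend only on earlier stages, and they favor the nodes that have waited longest.

**Lemma 5.** *Every node $v$ satisfies $0\le d(f(v))-d(v)\le1+\log_B(4w+4)$.*

*Proof.* The first inequality holds because $f(v)\in T_v$. If $v$ is pending in $Q$, then $T_v$ has vertices both inside and outside $Q$, so $v$ lies in a bag of $\partial Q$. Hence at most $2w+2$ nodes are pending in any region.

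We claim that every region $Q$ has total weight $\Phi(Q)\le4w+4$. At depth zero the weight is zero. Let $Q'$ be a component of $Q-Z$. The nodes pending in both $Q$ and $Q'$ had total weight at most $\Phi(Q)/(2B)$ in $Q$, and their weights are now multiplied by $B$. Every other node pending in $Q'$ has weight one. By induction,

$$\Phi(Q')\le\Phi(Q)/2+2w+2\le4w+4 .$$

If $d(f(v))>d(v)$, then $v$ is pending in the region from which $f(v)$ is removed. Its weight there is $B^{\,d(f(v))-d(v)-1}$, which is therefore at most $4w+4$. ∎

Next we cut the depths into bands with a random shift, as in Baker (1994) and Dvořák and Sereni (2020).

**Lemma 6.** *Let $B\ge2$ and $\ell\ge1$ be integers with $k\ge(w+1)(9B)^\ell$. For every decomposable score,*

$$\mathrm{LRN}_k\ge\Big(1-\frac{1+\log_B(4w+4)}{\ell}\Big)\,\mathrm{OPT}_w .$$

*Proof.* Choose $\sigma$ uniformly from $\{0,\dots,\ell-1\}$, and assign depth $d$ to the *band* $\lfloor(d+\sigma)/\ell\rfloor$. The band of a node $v$ is that of $d(v)$. Let $S$ be the set of nodes $v$ for which $d(v)$ and $d(f(v))$ lie in the same band. By Lemma 5, each node is missing from $S$ with probability at most $(1+\log_B(4w+4))/\ell$. By Lemma 2, it suffices to show that $S$ is $k$-feasible.

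Order the nodes by increasing band, and within each band by a topological order of $G$. If $v\in S$ and $u\in\Pi_v$, then $u$ lies in the bag of $f(v)$, so $d(u)\le d(f(v))$. The band of $u$ is thus at most that of $v$. Hence the order is topological for $G_S$.

Fix any node $v$, and let $d_0\ge0$ be the smallest depth in its band. The regions of depth $d_0$ are the components left after deleting all vertices of smaller depth. Every $x\succeq v$ has $d(x)\ge d_0$, so $T_x$ lies inside one of these regions. Adjacent nodes have intersecting subtrees. Therefore a single region $Q$ of depth $d_0$ contains $T_x$ for all $x\in C(v)$.

Let $u\in R(v)$. Then $T_u$ meets $Q$, and $d(u)<d_0+\ell$ because $u\prec v$. If $T_u$ leaves $Q$, then $u$ lies in a bag of $\partial Q$. Otherwise $u$ lies in the bag of a vertex of $Q$ with depth less than $d_0+\ell$. By Lemma 4, the number of these bags is at most

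$$2+4B\sum_{j=0}^{\ell-1}(8B+1)^j\le(9B)^\ell .$$

Hence $|R(v)|\le(w+1)(9B)^\ell\le k$. ∎

### 4.2 Inverted trees

We add one layer to the inverted trees of Scanagatta et al. (2016). It forces the leaves into a single frontier. We give all levels the same weight, as Dvořák and Sereni (2020, Theorem 13) do for undirected trees.

**Lemma 7.** *For $k\ge w\ge3$,*

$$1-\rho(w,k)\ge\frac{1-1/(w-1)}{\log_{w-1}k+3}.$$

*Proof.* Put $b=w-1$ and $\ell=\lceil\log_bk\rceil+1\ge2$. Take a complete $b$-ary tree of height $\ell$, with all arcs directed toward its root $o$. For each of its $b^\ell$ leaves $u$, add a node $x_u$ with parents $u$ and $o$.

Adding $o$ to every family gives the bags of a tree decomposition, so the treewidth is at most $b+1=w$. The nonempty parent sets are distinct, have size at least two and contain no arc. So the DAG is rigid.

The non-sources form $\ell+1$ layers, namely the $\ell$ inner levels and the added nodes. Give each layer the weight $1/(\ell+1)$, spread uniformly.

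Let $S$ be $k$-feasible. Associate with each leaf $u$ the node $x_u$ and the $\ell$ inner nodes on the path from $u$ to $o$. For a uniformly random leaf, $1-\mu(S)$ is the expected fraction of these $\ell+1$ nodes that are missing from $S$.

If none is missing, then $u\prec o$ and $x_u$ is a common child of $u$ and $o$. So $u\in R(o)$ by (1). This happens for at most $k\le b^{\ell-1}$ leaves. Hence $1-\mu(S)\ge(1-1/b)/(\ell+1)$, and Lemma 3 applies. ∎

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that for all $k\ge w\ge3$,*

$$c_1\frac{\log w}{\log k}\le1-\rho(w,k)\le c_2\frac{\log w}{\log k}.$$

*Proof.* The bound of Lemma 7 is at least $1/(8\log_{w-1}k)$, and $\log(w-1)\ge\frac12\log w$. This gives the first inequality.

If $k\ge18^2(w+1)^2$, the second follows from Lemma 6 with $B=2$ and $\ell=\lfloor\log_{18}(k/(w+1))\rfloor\ge\frac12\log_{18}k$. For smaller $k$, the ratio $\log w/\log k$ is bounded away from zero, while $1-\rho\le1$. ∎

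### 4.3 Overlapping inverted trees

For $k=w^\alpha$, Lemma 6 with large $B$ gives a loss of about $1/(\alpha-1)$. Lemma 7 only shows a loss of about $1/(\alpha+3)$. Two changes to the example close this gap.

First, each parent set will span $m$ consecutive levels of the tree. The learner then has to give up $m$ levels to interrupt the directed paths. Second, we stack many copies of the tree. Each copy plays the role of the added layer for all earlier copies, so no weight is spent on a separate layer.

**Lemma 8.** *Fix integers $\ell\ge m\ge1$. If $w\to\infty$ and $w\le k=o(w^{1+\ell/m})$, then $\limsup\rho(w,k)\le1-m/\ell$.*

*Proof.* Fix an integer $L\ge1$, and put

$$D=mL,\qquad b=\Big\lfloor\Big(\frac{w}{L(D+m)}\Big)^{1/m}\Big\rfloor .$$

For large $w$ we have $b\ge2$.

**The DAG.** Consider the words of length less than $D+m$ over an alphabet of size $b$. For each such word $t$ and each *sheet* $i\in\{1,\dots,L\}$, create a *block* $X(t,i)$. It consists of $b^m$ nodes $x(t,i,y)$, one for each word $y$ of length $m$.

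If $|t|\ge D$, these nodes are sources. If $|t|<D$, the parent set of $x(t,i,y)$ is the union of

- the blocks $X(ty',i)$, where $y'$ is a nonempty prefix of $y$;
- the blocks $X(t',i')$, where $i'<i$ and $t'$ is a prefix of $t$.

Here a word counts as a prefix of itself. Each arc leads to a higher sheet, or to a shorter word in the same sheet. So the graph is acyclic.

On the tree of words, let the bag of $t$ contain the blocks of all prefixes of $t$ in all sheets. The family of $x(t,i,y)$ lies in the bag of $ty$. Bags have at most $L(D+m)b^m\le w$ nodes, so the treewidth is at most $w$.

The parent set of $x(t,i,y)$ determines $i$ as its highest sheet and $ty$ as its longest word. So the nonempty parent sets are distinct. Let $y_1$ be the first letter of $y$. The block $X(ty_1,i)$ has at least two nodes, and none of them has a child inside the parent set. The parent set therefore has no head, and the DAG is rigid.

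Give each non-source $x(t,i,y)$ the weight $1/(LDb^{|t|+m})$. The total weight is one.

**A random branch.** Let $S$ be $k$-feasible. Choose a uniformly random word $z$ of length $D+m-1$, and let $z_j$ be its prefix of length $j$. A *cell* is a pair $(j,i)$ with $0\le j<D$ and $1\le i\le L$. It corresponds to the node $x_{j,i}=x(z_j,i,y)$, where $z_jy=z_{j+m}$. The cell is *occupied* if $x_{j,i}\in S$. By the choice of weights, $\mu(S)$ is the expected fraction of occupied cells.

Let $h(t,i)$ be the last node of $X(t,i)$ in the order $\prec$. Call $z$ *exceptional* if, for some sheet $i$ and some $j\ge0$ with $j+\ell<D+m$,

$$X(z_{j+\ell},i)\subseteq R\big(h(z_j,i)\big).$$

A frontier contains at most $k/b^m$ whole blocks. Given $z_j$, the word $z_{j+\ell}$ is uniform over $b^\ell$ possibilities. There are at most $LD$ pairs $(j,i)$ to consider, so

$$\Pr[z\text{ is exceptional}]\le LD\,k/b^{m+\ell}=o(1).\tag{2}$$

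Now fix a word $z$ that is not exceptional. In each sheet, split the occupied cells into *runs*, which are maximal sequences whose consecutive positions differ by at most $m$. A cell $(j,i)$ of a run starting at position $j_0$ is *long* if $j+m\ge j_0+\ell$, and *short* otherwise.

**Short cells.** A run has $c\le\ell-m$ short cells, and so $c\le(1-m/\ell)(c+m)$. Assign to the run the positions of these cells and the $m$ positions following its last cell. By maximality, different runs of a sheet receive disjoint subsets of $\{0,\dots,D+m-1\}$. Each sheet thus has at most $(1-m/\ell)(D+m)$ short cells. Since $mL=D$, the total over all sheets is at most $(1-m/\ell)LD+D$.

**Long cells.** We claim that

$$\text{if }(j,i)\text{ is long, then no cell }(j',i')\text{ with }i'>i\text{ and }j'\ge j+m\text{ is occupied.}\tag{3}$$

Let the run of $(j,i)$ start at $j_0$, and let $j^*$ be the position of its first long cell. Either $j^*=j_0$, or $j^*$ exceeds the position of a short cell by at most $m$. In both cases

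$$j^*<j_0+\ell\le j^*+m .$$

Hence the block $Y=X(z_{j_0+\ell},i)$ consists of parents of $x_{j^*,i}$. Moreover, each node of the run after the first is a parent of the preceding one. All these arcs are present in $G_S$. So all of $Y$ precedes $x_{j_0,i}$, and therefore precedes $h=h(z_{j_0},i)$.

Suppose that $(j',i')$ is occupied, with $i'>i$ and $j'\ge j+m\ge j_0+\ell$. Then $x_{j',i'}$ is a child in $G_S$ of $h$ and of every node of $Y$. By (1) we get $Y\subseteq R(h)$, so $z$ is exceptional. This contradiction proves (3).

By (3), two long cells $(j,i)$ and $(j',i')$ with $i'>i$ satisfy $j'-mi'<j-mi$. The map $(j,i)\mapsto j-mi$ is therefore injective on long cells. It takes at most $D+mL=2D$ values, so there are at most $2D$ long cells.

**Total weight.** There are $LD$ cells. The two counts and (2) give, for every $k$-feasible $S$,

$$\mu(S)\le1-\frac m\ell+\frac3L+\frac{LD\,k}{b^{m+\ell}} .$$

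By Lemma 3, $\limsup\rho(w,k)\le1-m/\ell+3/L$. Since $L$ was arbitrary, the lemma follows. ∎

**Theorem 4.** *As $w\to\infty$, uniformly over all $k\ge w^2$,*

$$1-\rho(w,k)=(1+o(1))\,\frac{\log w}{\log(k/w)} .$$

*Proof.* Put $\beta=\log(k/w)/\log w\ge1$. We must show that $\beta(1-\rho)\to1$ along every sequence of such pairs $(w,k)$.

For the upper bound, apply Lemma 6 with

$$B=\big\lceil e^{\sqrt{\log w}}\big\rceil,\qquad\ell=\Big\lfloor\frac{\log(k/(w+1))}{\log(9B)}\Big\rfloor .$$

Then $\ell=(1+o(1))\beta\sqrt{\log w}$ and $1+\log_B(4w+4)=(1+o(1))\sqrt{\log w}$. Hence $1-\rho\le(1+o(1))/\beta$.

For the lower bound, it suffices to treat subsequences along which $\beta$ has a limit $\beta_0\in[1,\infty]$. If $\beta_0=\infty$, then $\log_{w-1}k+3=(1+o(1))\beta$, and Lemma 7 gives the claim.

If $\beta_0$ is finite, take any rational $\ell/m>\beta_0$. Then $k=w^{1+\beta}=o(w^{1+\ell/m})$, so Lemma 8 gives $\liminf(1-\rho)\ge m/\ell$. Letting $\ell/m$ decrease to $\beta_0$ completes the proof. ∎

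**Corollary 1.** *Fix $\varepsilon\in(0,1)$. As $w\to\infty$, the least $k$ with $\rho(w,k)\ge1-\varepsilon$ is $w^{1+1/\varepsilon+o(1)}$.*

*Proof.* By Theorem 4, $\rho(w,\lceil w^\alpha\rceil)\to1-1/(\alpha-1)$ for each fixed $\alpha\ge2$. Take $\alpha$ on either side of $1+1/\varepsilon>2$, and use monotonicity in $k$. ∎

### 4.4 Discussion

The loss is caused by the penalty term. Given a DAG of treewidth $w$, triangulate its moral graph and orient the edges against a perfect elimination order. The result is $w$-learnable and represents every distribution that the original DAG represents. So the restriction is free for the unpenalized likelihood. For BIC on binary variables, the same argument gives

$$\mathrm{LRN}_w\ge\mathrm{OPT}_w-2^{w-1}n\log N .$$

A large relative loss is therefore possible only when the gain is at most of the order of this penalty. The data sets of Lemma 3 are of this kind. Their interactions lie near the threshold at which BIC accepts them, and we have made no attempt to keep $N$ small. Our results do not contradict the good performance reported on benchmark data.

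Our lower bounds on $\rho$ construct a good order from an optimal network. They do not imply that sampling, or any efficient method, will find that order.

## 5 Conclusion

Using one order for both acyclicity and treewidth has a worst-case price that no better choice of orders or cliques can remove. For large $w$, it is a factor $(1+o(1))w$ in the BIC gain when $k=w$. Reducing the loss to a fixed fraction $\varepsilon$ takes a budget of $w^{1+1/\varepsilon+o(1)}$. Since the cost of inference can be exponential in the budget, better worst-case guarantees call for a larger search space.

Two questions remain open. For $w<k=o(w^2)$ we know only that $\rho(w,k)$ lies between $1/(w+1)$ and $8\sqrt k/w$. For $w=2$, Lemma 6 gives a loss of $O(1/\log k)$, and we do not know whether this rate is tight.
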